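# A Jump Inequality for Proximal Dynamics in Multi-Agent Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study synchronous proximal dynamics in network games with convex costs. The communication matrix is fixed and row stochastic, has a positive stationary distribution, and is averaged in the corresponding weighted norm. Convergence is known when the matrix is doubly stochastic, or strongly connected with self loops, but it can be arbitrarily slow. We prove that, on average over the stationary distribution, an agent's state moves by $\epsilon$ or more at most $CR^2/\epsilon^2$ times over the whole time horizon, where $R$ is the initial weighted distance to equilibrium. The constant $C$ depends only on the dimension of one agent's state, the averagedness parameter, and a sector constant that equals 1 for undirected networks. Given these, it is independent of the number of agents, the spectral gap and the costs. The exponent 2 is optimal, and neither the dimension nor the sector constant can be dropped. For infinite populations with uniformly bounded constraint sets and a finite sector constant, the inequality yields almost everywhere and strong convergence.**

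## I. INTRODUCTION

*Motivation:* In a proximal network game, each agent repeatedly balances a private convex cost against the distance to a weighted average of its neighbors' states. Constrained consensus and opinion dynamics with stubborn agents are of this type. These models are meant for large populations, so a convergence guarantee should not deteriorate as agents are added. No convergence rate that is uniform over convex costs exists, even for one agent (Example 1). We therefore bound how many times the agents can make a noticeable move, whenever these moves take place.

*Literature overview:* Grammatico [1, Theorem 1] proved that proximal dynamics converge if the communication matrix is averaged, for instance doubly stochastic with self loops. Cenedese, Belgioioso, Kawano, Grammatico and Cao [2, Theorem 1] extended this to strongly connected row-stochastic matrices with self loops. Both proofs treat the collective update as an averaged mapping on $\mathbb R^{nN}$, where $N$ is the number of agents and $n$ the dimension of each state. This controls single steps but not their accumulation, and the limit is obtained by compactness.

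The available quantitative substitutes for compactness depend on $nN$. The metastability bounds for Fejér monotone sequences in [3] involve covering numbers of the state set. For undirected networks with self weights at least $1/2$, the dynamics are a proximal gradient method. Their length is then bounded by the result of Böhm and Daniilidis [4], with a constant that depends on $nN$.

Bounds that are uniform in the size of the space are known for *linear* averaging. Jones and Reinhold [5] and Le Merdy and Xu [6] proved variational inequalities for powers of positive contractions under symmetry or analyticity assumptions. Mirek, Stein and Zorin-Kranich [7, Theorem 1.5] proved the endpoint jump inequality for $(Q^*)^kQ^k$, with $Q$ doubly stochastic. These results concern agents without costs or constraints, and their proofs use linearity. We are not aware of a counterpart for proximal dynamics.

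*Paper contribution:*

- We prove a jump inequality for proximal dynamics with arbitrary convex costs (§III-A). It covers the doubly stochastic matrices in [1, Theorem 1] and all matrices in [2, Theorem 1], and implies convergence. For undirected networks with self weights bounded below, its constant is uniform over all graphs.
- We extend it to infinite populations with uniformly bounded constraint sets and a finite sector constant (§III-B). There, the averaged-mapping argument gives only weak convergence, whereas we obtain almost everywhere and strong convergence.
- We show that the exponent is optimal, and that the constant must depend on $n$ and on the sector constant (§IV).

The proof (§V, §VI) observes the dynamics along a random walk on the network. This replaces geometry in $\mathbb R^{nN}$ by geometry in $\mathbb R^n$. We borrow the reversed martingale viewpoint of Rota [8], the splitting into long and short jumps of [9], [10], and the mean width argument of [11], [12]. The new steps are an approximate self-contraction property along the walk (Lemma 3) and a recursion over jump sizes (Lemma 5). Section VII applies the results to opinion dynamics.

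*Notation and basic definitions:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product on $\mathbb R^n$. A collective vector is $v=(v^1,\dots,v^N)$ with $v^i\in\mathbb R^n$. The function $\iota_{\mathcal S}$ equals $0$ on $\mathcal S$ and $\infty$ elsewhere. For a proper, lower semicontinuous, convex $f$, the mapping $\mathrm{prox}_f(z):=\operatorname{argmin}_y f(y)+\frac12|y-z|^2$ is nonexpansive and satisfies $z-\mathrm{prox}_f(z)\in\partial f(\mathrm{prox}_f(z))$.

## II. NETWORK GAMES WITH STOCHASTIC COMMUNICATION

Let $P=[a_{i,j}]$ be the $N\times N$ communication matrix, $A:=P\otimes I_n$ and $L:=I-A$. The proximal dynamics, called Banach dynamics in [1], are

$$x^i(k+1)=\mathrm{prox}_{f^i}\Big(\sum\nolimits_j a_{i,j}\,x^j(k)\Big),\qquad i=1,\dots,N,\quad k\ge0. \tag{1}$$

A *network equilibrium* (NWE) is a fixed point of (1).

*Standing Assumption 1: Convex costs.* Each $f^i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex, with domain contained in a compact convex set $\mathcal X^i$. □

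An NWE then exists by Brouwer's theorem.

*Standing Assumption 2: Stationary weights.* $P$ is row stochastic, and $q$ is a probability vector with positive entries such that $q^\top P=q^\top$. □

Such a $q$ exists if the graph is strongly connected. If $P$ is doubly stochastic, one can take $q_i=1/N$. We write $\langle u,v\rangle_q:=\sum_iq_i\langle u^i,v^i\rangle$, denote the associated norm by $\|\cdot\|_q$, and define the disagreement

$$\mathcal D(v):=\langle v,Lv\rangle_q=\tfrac12\sum\nolimits_{i,j}q_i\,a_{i,j}\,|v^i-v^j|^2 .$$

*Assumption 1: Averaged communication.* There is $\gamma\in(0,1)$ such that, for all $v$,

$$\|v\|_q^2-\|Av\|_q^2\ge 2\gamma\,\mathcal D(v). \tag{2}$$

□

Since $\|v\|_q^2-\|Av\|_q^2=2\mathcal D(v)-\|Lv\|_q^2$, (2) is equivalent to $\|Lv\|_q^2\le2(1-\gamma)\mathcal D(v)$. For uniform $q$, this is the matrix inequality in [1, Assumption 1] with $\eta=1-\gamma$. That inequality also admits some non-stochastic matrices, which we do not treat.

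*Definition 1: Sector constant.* $K$ is the least number in $[1,\infty]$ such that, for all $u,v$,

$$|\langle u,Lv\rangle_q|\le K\sqrt{\mathcal D(u)\,\mathcal D(v)}. \tag{3}$$

□

The next facts are known; see [2, Lemma 1] for (i), and [13] for the cycle decomposition behind (iii).

*Proposition 1: Values of the parameters.*

(i) If $a_{i,i}\ge\gamma$ for all $i$, then (2) holds.

(ii) If $P$ is reversible, i.e., $q_ia_{i,j}=q_ja_{j,i}$ for all $i,j$, then $K=1$. This includes every undirected weighted graph with row-normalized weights and $q$ proportional to the weighted degrees.

(iii) If all simple directed cycles have length at most $\ell$, then $K\le\max\{1,\ell/2\}$. In particular, $K$ is finite. □

*Proof:* (i) By Cauchy–Schwarz, $|(Lv)^i|^2\le(1-a_{i,i})\sum_ja_{i,j}|v^i-v^j|^2$. Multiply by $q_i$ and sum.

(ii) The form $\langle u,Lv\rangle_q$ is symmetric and positive semidefinite.

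(iii) The flow $q_ia_{i,j}$ is a circulation, hence a nonnegative combination of simple cycles. So $\langle u,Lv\rangle_q$ is the same combination of the forms $\sum_r\langle u^{i_r},v^{i_r}-v^{i_{r+1}}\rangle$ along these cycles. Loops contribute zero. For a cycle of length $p\ge2$, the discrete Fourier transform diagonalizes the form, with eigenvalues $1-e^{\mathrm i\phi}$, $\phi\in 2\pi\mathbb Z/p$. The modulus of each is at most $1/\sin(\pi/p)\le p/2$ times its real part. Apply Cauchy–Schwarz over frequencies and cycles. ■

## III. QUANTITATIVE CONVERGENCE OF PROXIMAL DYNAMICS

*Definition 2: Jump count.* For a finite or infinite sequence $y$ in $\mathbb R^n$ and $\epsilon>0$, $\mathcal N_\epsilon(y)$ is the supremum of all $M$ for which there are times

$$k_1<k_1'\le k_2<k_2'\le\dots\le k_M<k_M'$$

with $|y(k_r')-y(k_r)|\ge\epsilon$ for every $r$. □

The two ends of a jump may be far apart in time, so slow drifts are counted. An infinite sequence converges if and only if $\mathcal N_\epsilon$ is finite for every $\epsilon>0$. Moreover,

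$$\mathcal N_\epsilon(y+z)\le\mathcal N_{\epsilon/2}(y)+\mathcal N_{\epsilon/2}(z). \tag{4}$$

### A. Finite populations

*Theorem 1: Jump inequality.* Let Assumption 1 hold. For every initial state, every NWE $\bar x$ and every $\epsilon>0$, the dynamics (1) satisfy

$$\sum_{i=1}^N q_i\,\mathcal N_\epsilon\big(x^i(\cdot)\big)\le C_n\Big(\frac K\gamma\Big)^2\,\frac{\|x(0)-\bar x\|_q^2}{\epsilon^2}, \tag{5}$$

where $C_n:=10^{12}\,(16(n+1))^{3(n+1)}$. In particular, $x(k)$ converges to an NWE. □

We have not tried to optimize $C_n$.

*Corollary 1: Quiet windows and variation.* In addition, let $x^i(0)\in\mathcal X^i$ and $\operatorname{diam}\mathcal X^i\le\Delta$ for all $i$. Put $C:=C_n(K/\gamma)^2$.

(i) Among any $M$ disjoint time intervals, there is one in which the agents that make a jump of size at least $\epsilon$ have total weight at most $C\Delta^2/(M\epsilon^2)$.

(ii) For every $p>2$,

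$$\sum_iq_i\sup_{k_0<k_1<\cdots}\sum_r|x^i(k_{r+1})-x^i(k_r)|^p\le\frac{4C\Delta^p}{1-2^{2-p}}.$$

□

### B. Infinite populations

Now let the agents form a probability space $(\mathcal V,q)$, and let $P$ be a Markov kernel that leaves $q$ invariant. Collective vectors belong to $L^2(q;\mathbb R^n)$, and sums over agents become integrals.

*Theorem 2: Almost everywhere convergence.* Let the $f^i$ be proper, lower semicontinuous and convex, with domains in a common ball. Let $(i,y)\mapsto f^i(y)$ and $(i,y)\mapsto\mathrm{prox}_{f^i}(y)$ be jointly measurable. Suppose that (2) and (3) hold on $L^2(q;\mathbb R^n)$ with $\gamma\in(0,1)$ and $1\le K<\infty$. Then an NWE exists. For every $x(0)\in L^2(q;\mathbb R^n)$, inequality (5) holds, and $x(k)$ converges to an NWE both $q$-almost everywhere and in norm. □

## IV. LIMITS OF UNIFORM GUARANTEES

*Example 1: No uniform rate.* Let $N=n=1$, $P=1$, $f^1(y)=\frac\omega2y^2+\iota_{[-1,1]}(y)$ with $\omega>0$, and $x(0)=1$. The only NWE is $0$, and $x(k)=(1+\omega)^{-k}$. For each fixed $k$, this tends to 1 as $\omega\to0$. □

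Hence the distance estimate [1, Equation (9)], which does not involve the costs, fails as printed. The argument given there bounds the squared step $\|x(k+1)-x(k)\|^2$. The convergence claim of [1, Theorem 1] is not affected.

*Proposition 2: Sharpness.* The following hold with $\gamma=1/2$ and uniform $q$.

(i) For every $\epsilon=1/(2h)$, with $h$ a positive integer, there is a game with symmetric $P$, $n=1$ and all states in $[-1,1]$ such that $\sum_iq_i\mathcal N_\epsilon(x^i)\ge1/(8\epsilon^2)$.

(ii) For every $N\ge3$, there is a game on a directed cycle with self loops, with $n=2$ and all states in the unit disc, such that $\mathcal N_{1/2}(x^i)\ge N/10\ge K/5$ for every $i$.

(iii) There are $\epsilon,R>0$ such that, over games with $N=1$, arbitrary $n$ and $|x(0)-\bar x|\le R$, the count $\mathcal N_\epsilon(x^1)$ is unbounded. □

By (i), the exponent in (5) is optimal. The same examples show that the average length of the trajectories has no bound that is uniform in $N$.

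## V. A MARTINGALE PERSPECTIVE ON PROXIMAL DYNAMICS

Throughout this section, Assumption 1 holds. Fix an NWE $\bar x$ and let $b^i:=(A\bar x)^i-\bar x^i\in\partial f^i(\bar x^i)$. The errors $x(k)-\bar x$ follow (1) with the costs

$$y\mapsto f^i(\bar x^i+y)-f^i(\bar x^i)-\langle b^i,y\rangle .$$

We may therefore assume that $\bar x=0$ and $f^i\ge0=f^i(0)$. We drop the subscript $q$ and write

$$x_k:=x(k),\quad d_k:=x_{k+1}-x_k,\quad \nu_k:=\|x_k\|^2-\|Ax_k\|^2,\quad R:=\|x_0\|,\quad \kappa:=K/\gamma\ge1 .$$

### A. Energy estimates

The first lemma adapts the time-weighted energy method for subgradient flows [14].

*Lemma 1:* We have $\|d_0\|\le 2R$ and

$$\sum_{k\ge0}\nu_k\le R^2,\qquad\sum_{k\ge0}\mathcal D(x_k)\le\frac{R^2}{2\gamma},\qquad\sum_{k\ge1}k\|d_k\|^2\le2\kappa^2R^2. \tag{6}$$

□

*Proof:* Let $F(v):=\sum_iq_if^i(v^i)$. The vector $g_k:=Ax_k-x_{k+1}=-Lx_k-d_k$ is a subgradient of $F$ at $x_{k+1}$ for the weighted inner product. Hence $\langle g_k,x_{k+1}\rangle\ge F(x_{k+1})$, and $\|Ax_k\|^2\ge\|x_{k+1}\|^2+2F(x_{k+1})$. Summing gives

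$$\sum_{k\ge0}\nu_k+2\sum_{k\ge1}F(x_k)\le R^2 .$$

With (2), this proves the first two bounds in (6). Also $\|x_1\|\le R$, so $\|d_0\|\le2R$.

Let $S_T:=\sum_{k=1}^Tk\|d_k\|^2$. Nonexpansiveness and (2) give $\|d_{k+1}\|^2\le\|Ad_k\|^2\le\|d_k\|^2-2\gamma\mathcal D(d_k)$. Multiplying by $k^2$ and summing by parts yields

$$\sum_{k=1}^Tk^2\,\mathcal D(d_k)\le S_T/\gamma .$$

For $k\ge1$, the subgradient inequality and (3) give

$$\|d_k\|^2\le F(x_k)-F(x_{k+1})-\langle d_k,Lx_k\rangle\le F(x_k)-F(x_{k+1})+K\sqrt{\mathcal D(d_k)\mathcal D(x_k)} .$$

Multiply by $k$, sum, and use $F\ge0$ and Cauchy–Schwarz:

$$S_T\le\frac{R^2}2+K\sqrt{\frac{S_T}\gamma}\sqrt{\frac{R^2}{2\gamma}}\le\frac{R^2}2+\frac{S_T}2+\frac{\kappa^2R^2}4 .$$

Thus $S_T\le2\kappa^2R^2$ for all $T$. ■

For $j\ge0$, let $t_j$ minimize $\mathcal D(x_k)$ over the integers $k\in[2^j,2^{j+1})$. Then $t_0=1$ and $t_j<t_{j+1}<4t_j$. Moreover, using (6),

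$$\sum_{j\le l}t_j\le4t_l,\qquad\sum_{j\ge0}t_j\,\mathcal D(x_{t_j})\le\frac{R^2}\gamma. \tag{7}$$

Every integer lies in at most two of the intervals $[t_l,2t_l)$.

### B. The dynamics along a random walk

Fix $J\ge1$ and put $H:=t_J$. Draw an agent $Z_H$ from $q$. For $k=H-1,\dots,0$, draw $Z_k$ from row $Z_{k+1}$ of $P$. Each $Z_k$ has law $q$. Let $\mathcal F_k:=\sigma(Z_k,\dots,Z_H)$. These σ-algebras grow as $k$ decreases, and *all martingales below run in the direction of decreasing $k$*.

*Lemma 2:* For every collective vector $v$ and $0\le s\le H$,

$$\mathbb E|v^{Z_s}-v^{Z_0}|^2\le2K^2\gamma^{-1}s\,\mathcal D(v).$$

□

*Proof:* The left side equals $E:=2\langle v,v-A^sv\rangle$. By (2),

$$2\gamma\sum_{r<s}\mathcal D(A^rv)\le\|v\|^2-\|A^sv\|^2\le E .$$

By (3) and Cauchy–Schwarz, $E=2\sum_{r<s}\langle v,LA^rv\rangle\le2K\sqrt{s\,\mathcal D(v)\,E/(2\gamma)}$. The claim follows. ■

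For $0\le l\le J$, define

$$Y_k:=x_k^{Z_k}\quad(0\le k\le H),\qquad Y_k^l:=x_{k+t_l}^{Z_k}\quad(0\le k\le t_l),\qquad W_l:=Y_{t_l}.$$

By (1),

$$Y_{k+1}=\mathrm{prox}_{f^{Z_{k+1}}}\big(\mathbb E[Y_k\mid\mathcal F_{k+1}]\big), \tag{8}$$

and $Y^l$ obeys the same recursion. This is a discrete form of the backward stochastic equations with subdifferential terms in [15]. Let $\xi_k:=Y_k-\mathbb E[Y_k\mid\mathcal F_{k+1}]$, and define $\xi_k^l$ from $Y^l$ in the same way. Then $\mathbb E|\xi_k|^2=\nu_k$ and $\mathbb E|\xi^l_k|^2=\nu_{k+t_l}$. By (6),

$$\sum_{k<H}\mathbb E|\xi_k|^2\le R^2,\qquad\sum_{l\le J}\sum_{k<t_l}\mathbb E|\xi_k^l|^2\le2R^2. \tag{9}$$

For $0\le j\le l\le J$, let $\beta_{l,j}:=|x_{t_l}^{Z_{t_j}}-x_{t_l}^{Z_0}|$. Lemma 2 and (7) give

$$\sum_{l\le J}\sum_{j\le l}\mathbb E\beta_{l,j}^2\le8\kappa^2R^2. \tag{10}$$

The next lemma says that $W_j$ approaches every later point $W_l$ as $j$ increases, up to martingale terms and square-summable errors.

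*Lemma 3: Approximate self-contraction.* There are random variables $\rho_l\ge0$, and $\mathcal F_k$-measurable $\mu_k^l$ for $k<t_l$, such that for all $0\le j'\le j\le l\le J$,

$$|W_j-W_l|-|W_{j'}-W_l|\le2\rho_l-\sum_{t_{j'}\le k<t_j}\mu_k^l. \tag{11}$$

They satisfy $\sum_l\mathbb E\rho_l^2\le96\kappa^2R^2$, $\mathbb E[\mu_k^l\mid\mathcal F_{k+1}]=0$, and

$$\mathbb E[(\mu_k^l)^2\mid\mathcal F_{k+1}]\le2\,\mathbb E\big[|\xi_k|^2+|\xi_k^l|^2\mid\mathcal F_{k+1}\big]. \tag{12}$$

□

*Proof:* Set

$$Q_k^l:=|Y_k-Y_k^l|,\qquad\mu_k^l:=Q_k^l-\mathbb E[Q_k^l\mid\mathcal F_{k+1}],\qquad\rho_l:=\max_{j\le l}|Y_{t_j}^l-W_l| .$$

By (8), nonexpansiveness and Jensen's inequality,

$$Q_{k+1}^l\le\big|\mathbb E[Y_k-Y_k^l\mid\mathcal F_{k+1}]\big|\le Q_k^l-\mu_k^l .$$

Sum this over $t_{j'}\le k<t_j$. Since $|W_j-W_l|$ differs from $Q^l_{t_j}$ by at most $\rho_l$, and likewise for $j'$, we obtain (11).

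The variable $Q_k^l$ differs from the $\mathcal F_{k+1}$-measurable variable $|\mathbb E[Y_k-Y_k^l\mid\mathcal F_{k+1}]|$ by at most $|\xi_k-\xi_k^l|$. This bounds its conditional variance and proves (12).

Finally, let $\alpha_{l,j}:=|x_{t_l+t_j}^{Z_{t_j}}-x_{t_l}^{Z_{t_j}}|$. The triangle inequality gives $|Y^l_{t_j}-W_l|\le\alpha_{l,j}+\beta_{l,j}+\beta_{l,l}$, so

$$\rho_l^2\le2\sum_{j\le l}\alpha_{l,j}^2+8\sum_{j\le l}\beta_{l,j}^2 .$$

By Cauchy–Schwarz, $\mathbb E\alpha_{l,j}^2\le t_j\sum_{t_l\le k<2t_l}\|d_k\|^2$. Then (7) and (6) give

$$\sum_l\sum_{j\le l}\mathbb E\alpha_{l,j}^2\le8\sum_{k\ge1}k\|d_k\|^2\le16\kappa^2R^2 .$$

Together with (10), this proves the bound on the $\rho_l$. ■

### C. A geometric lemma

We need a version of the mean width argument of [11], [12] that tolerates errors. Let $G_n:=2(4\sqrt{n+1})^{n+1}$.

*Lemma 4:* Let $\Lambda\ge1$ and $\delta:=1/(2+2\Lambda)$. Suppose that $y_0,\dots,y_m\in\mathbb R^n$ have diameter at most $\Lambda$, that $|y_{a+1}-y_a|\ge1$ for all $a<m$, and that

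$$|y_b-y_a|\le|y_c-y_a|+\delta\qquad\text{whenever }a<b<c .$$

Then $m\le G_n\Lambda$. □

*Proof:* Fix $c\ge1$ and put $v_a:=y_c-y_a$ for $a<c$. The hypotheses give $1-\delta\le|v_a|\le\Lambda$. For $a<b<c$,

$$2\langle v_a,v_b\rangle=|v_a|^2+|v_b|^2-|y_b-y_a|^2\ge(1-\delta)^2-2\delta\Lambda-\delta^2=0 .$$

Let $z$ be the point of least norm in the convex hull of the unit vectors $v_a/|v_a|$. By Carathéodory's theorem, $z$ is a convex combination of at most $n+1$ of them. Their inner products are nonnegative, so $|z|^2\ge1/(n+1)$. By minimality, $\langle z,v_a\rangle\ge|z|^2|v_a|$ for all $a<c$.

Put $r_0:=1/(2\sqrt{n+1})$. Every $w$ within distance $r_0$ of $z/|z|$ then satisfies

$$\langle w,y_c-y_a\rangle\ge r_0|v_a|\ge r_0/2\qquad\text{for all }a<c .$$

Let $\Psi_c$ be the mean of $\max_{a\le c}\langle w,y_a-y_0\rangle$ over the ball $|w|\le2$. From $c-1$ to $c$, the integrand does not decrease. It increases by at least $r_0/2$ on a set of relative volume $(r_0/2)^n$. Hence

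$$m\,(r_0/2)^{n+1}\le\Psi_m-\Psi_0\le2\Lambda .$$

■

### D. Jumps along the walk

Let $\Lambda$ be the least multiple of 4 that exceeds $8G_n$, and put $m:=\Lambda^2/8$ and $\delta:=1/(2+2\Lambda)$. Then $m$ is an integer, $m>G_n\Lambda$, and $\Lambda\le9G_n$.

*Lemma 5:* For every $\epsilon>0$, the sequence $W=(W_0,\dots,W_J)$ satisfies

$$\epsilon^2\,\mathbb E\,\mathcal N_{2\epsilon}(W)\le500\,\Lambda^6\kappa^2R^2 .$$

□

*Proof: Step 1 (stopping times).* Put $\sigma_0:=J$ and

$$\sigma_{r+1}:=\max\{j:\ 0\le j<\sigma_r,\ |W_j-W_{\sigma_r}|\ge\epsilon\},$$

with $\sigma_{r+1}:=-1$ if there is no such $j$. Let $M_\epsilon$ be the number of $r\ge1$ with $\sigma_r\ge0$.

All $W_j$ with $\sigma_{r+1}<j\le\sigma_r$ are at distance less than $\epsilon$ from $W_{\sigma_r}$. So if $j<j'$ and $|W_j-W_{j'}|\ge2\epsilon$, then $[j,j')$ contains some $\sigma_r$ with $r\ge1$. Therefore

$$\mathcal N_{2\epsilon}(W)\le M_\epsilon. \tag{13}$$

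By (8) and $\mathrm{prox}_{f^i}(0)=0$, the process $|Y_k|^2$ is a submartingale, and $\mathbb E|Y_0|^2=R^2$. Doob's inequality gives

$$\mathbb P(M_\epsilon\ge1)\le\mathbb P\big(\max\nolimits_k|Y_k|\ge\epsilon/2\big)\le4R^2/\epsilon^2. \tag{14}$$

Since $M_\epsilon\le J$, the number $\Gamma:=\sup_{\epsilon>0}\epsilon^2\,\mathbb EM_\epsilon$ is finite.

*Step 2 (errors).* Let $\tau_r:=t_{\sigma_r}$, with the conventions $t_{-1}:=0$ and $\rho_{-1}:=0$. Let $I_{r,s}$ be the indicator of $\{\tau_{r+m}\le s<\tau_r\}$. If $t_l>s$, the event $\{\sigma_r=l\}$ is determined by $W_l,\dots,W_J$, so it belongs to $\mathcal F_{s+1}$. Hence $I_{r,s}$, and the value of $\sigma_r$ on $\{I_{r,s}=1\}$, are $\mathcal F_{s+1}$-measurable. It follows that

$$\Xi_r(k):=\sum_{s=k}^{H-1}I_{r,s}\,\mu_s^{\sigma_r}$$

is a martingale with $\Xi_r(H)=0$; terms with $I_{r,s}=0$ are read as zero. Doob's $L^2$ inequality and (12) give

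$$\mathbb E\max_k\Xi_r(k)^2\le8\sum_s\mathbb E\big[I_{r,s}\big(|\xi_s|^2+|\xi_s^{\sigma_r}|^2\big)\big].$$

For each $s$ we have $\sum_rI_{r,s}\le m$, and the nonnegative $\sigma_r$ are distinct. By (9), the right sides sum over $r$ to at most $8(m+2)R^2$.

Put $U_r:=2\rho_{\sigma_r}+2\max_k|\Xi_r(k)|$. By Lemma 3,

$$\sum_r\mathbb EU_r^2\le768\kappa^2R^2+64(m+2)R^2\le960\,m\,\kappa^2R^2. \tag{15}$$

Whenever $r<b<c\le r+m$ and $\sigma_c\ge0$, inequality (11) with $(j',j,l)=(\sigma_c,\sigma_b,\sigma_r)$ gives

$$|W_{\sigma_b}-W_{\sigma_r}|\le|W_{\sigma_c}-W_{\sigma_r}|+U_r. \tag{16}$$

*Step 3 (recursion over jump sizes).* For each integer $0\le p<\lfloor M_\epsilon/m\rfloor$, consider the block of $m+1$ points

$$W_{\sigma_{pm}},\ W_{\sigma_{pm+1}},\ \dots,\ W_{\sigma_{(p+1)m}} .$$

Since $m>G_n\Lambda$, these points, divided by $\epsilon$, must violate a hypothesis of Lemma 4. Consecutive points are at least $\epsilon$ apart. By (16), either the block has diameter greater than $\Lambda\epsilon$, or $U_r>\delta\epsilon$ for some $r\in[pm,(p+1)m)$.

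The blocks occupy non-overlapping index intervals. By (13), at most $\mathcal N_{\Lambda\epsilon}(W)\le M_{\Lambda\epsilon/2}$ of them are of the first kind. Thus

$$M_\epsilon\le m\Big(M_{\Lambda\epsilon/2}+\frac1{\delta^2\epsilon^2}\sum_rU_r^2+\mathbf 1_{\{M_\epsilon\ge1\}}\Big).$$

Multiply by $\epsilon^2$, take expectations, and use (14) and (15). Taking the supremum over $\epsilon$ gives

$$\Gamma\le\frac{4m}{\Lambda^2}\,\Gamma+m\Big(\frac{960\,m}{\delta^2}+4\Big)\kappa^2R^2 .$$

Now $4m/\Lambda^2=1/2$, $1/\delta\le4\Lambda$, and $\Gamma$ is finite. Hence $\Gamma\le500\Lambda^6\kappa^2R^2$, and (13) completes the proof. ■

## VI. MAIN PROOFS

*Proof of Theorem 1:* We compare $W$ with the trajectory $y(k):=x_k^{Z_0}$, $0\le k<t_J$, of the single agent $Z_0$, which has law $q$.

Partition time into $B_0:=[0,t_1)$ and $B_j:=[t_j,t_{j+1})$ for $1\le j<J$. Note that $t_j\in B_j$ for every $j<J$. Define

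$$z(k):=y(k)-W_j\quad(k\in B_j),\qquad V_j:=\sum_{k\in B_j}|d_k^{Z_0}| .$$

Then $|z(k)|\le V_j+\beta_{j,j}$ on $B_j$. For each $k\in B_j$, the interval $B_j$ contains at most $3\max\{k,1\}$ integers. Cauchy–Schwarz and Lemma 1 therefore give

$$\sum_j\mathbb EV_j^2\le3\Big(\|d_0\|^2+\sum_{k\ge1}k\|d_k\|^2\Big)\le18\kappa^2R^2 .$$

Take any pairs $(k_r,k_r')$ ordered as in Definition 2. The pairs that lie inside $B_j$ contribute at most $V_j^2$ to $\sum_r|z(k_r')-z(k_r)|^2$. Each $B_j$ contains at most one left end and one right end of the pairs that do not lie inside a single interval. Hence

$$\sum_r|z(k_r')-z(k_r)|^2\le\sum_jV_j^2+4\sum_j(V_j+\beta_{j,j})^2\le9\sum_jV_j^2+8\sum_j\beta_{j,j}^2 .$$

With (10), we get $\epsilon^2\,\mathbb E\,\mathcal N_\epsilon(z)\le226\kappa^2R^2$ for every $\epsilon>0$.

The sequence $y-z$ consists of $W_0,\dots,W_{J-1}$ with repetitions. By (4) and Lemma 5,

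$$\epsilon^2\,\mathbb E\,\mathcal N_\epsilon(y)\le\epsilon^2\,\mathbb E\big[\mathcal N_{\epsilon/2}(W)+\mathcal N_{\epsilon/2}(z)\big]\le(8000\Lambda^6+904)\,\kappa^2R^2\le C_n\kappa^2R^2,$$

because $\Lambda\le18(4\sqrt{n+1})^{n+1}$. The left side is $\epsilon^2$ times the left side of (5), restricted to the times $k<t_J$. Letting $J\to\infty$ proves (5) by monotone convergence.

Since every $q_i$ is positive, all jump counts are finite and $x(k)$ converges. The update mapping is continuous, so the limit is an NWE. ■

*Proof of Corollary 1:* We have $\|x(0)-\bar x\|_q\le\Delta$, so $\sum_iq_i\mathcal N_\epsilon(x^i)\le C\Delta^2/\epsilon^2$. Agent $i$ jumps in at most $\mathcal N_\epsilon(x^i)$ of the $M$ intervals, and averaging over the intervals gives (i). For (ii), at most $\mathcal N_{2^{-s-1}\Delta}(x^i)$ increments have size in $(2^{-s-1}\Delta,2^{-s}\Delta]$. The left side is therefore at most $\sum_{s\ge0}(2^{-s}\Delta)^p\,4^{s+1}C$. ■

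*Proof of Theorem 2:* We use Browder's theorem [16]: a nonexpansive self-map of a nonempty, bounded, closed, convex subset of a Hilbert space has a fixed point. It applies to the update mapping on the set of functions with values in the common ball, so an NWE exists.

The normalization in §V is valid for almost every $i$, and the stationary walk avoids any given null set almost surely. After normalization, $0\le f^i(x^i_{k+1})\le\langle g_k^i,x_{k+1}^i\rangle$, so $F(x_k)$ is finite for $k\ge1$. Section V and the proof of (5) use only (2), (3), the invariance of $q$ and pointwise properties of the proximal mappings. They therefore hold with integrals in place of sums over agents.

Applying (5) with $\epsilon=1,\frac12,\frac13,\dots$ gives convergence almost everywhere. The iterates are uniformly bounded for $k\ge1$, so they also converge in norm. By continuity, the limit is an NWE. ■

*Proof of Proposition 2:* (i) Let the agents be the points $i\in\{-1,1\}^M$, with $f^i=\iota_{[-1,1]}$. To agent $i$, associate the walk that starts at 0, takes the steps $i_M/h,\dots,i_1/h$, and is frozen on reaching $\pm1$. Let $x^i(0)$ be its final position. With unlimited steps, the mean time to reach $\pm1$ is $h^2$. So for large $M$, the walk makes on average at least $h^2/2$ moves.

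Let $1/\omega$ be an integer. Let $P$ resample each coordinate $s$ uniformly, with probability $1-\exp(-\omega^{2s-1})$, independently of the other coordinates. This matrix is symmetric, and its diagonal entries tend to 1 as $\omega\to0$. The constraints are inactive, so $x(k)=P^kx(0)$.

For $0\le r\le M$ and $k=\omega^{-2r}$, the matrix $P^k$ tends to the average over coordinates $1,\dots,r$ as $\omega\to0$. The walk is a martingale, so $x^i(\omega^{-2r})$ tends to its position after $M-r$ steps. For small $\omega$, each move of the walk thus produces a jump of size at least $1/(2h)=\epsilon$. The average count is at least $h^2/2=1/(8\epsilon^2)$.

(ii) Let $a_{j,j}=a_{j,j+1}=1/2$, with indices modulo $N$, and identify $\mathbb R^2$ with $\mathbb C$. Let each $f^j$ be the indicator of the closed unit disc, and let $x^j(0)=e^{2\pi\mathrm ij/N}$. Then $x^j(k)=\lambda^kx^j(0)$ with $\lambda=\cos(\pi/N)e^{\mathrm i\pi/N}$. Since $\lambda^N<0$,

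$$|x^j(k+N)-x^j(k)|\ge\cos^k(\pi/N)\ge1-\frac{k\pi^2}{2N^2}.$$

The right side is at least $1/2$ for $k=rN$ with $0\le r\le N/\pi^2$. This gives at least $N/10$ jumps, and $K\le N/2$ by Proposition 1.

(iii) There is a proper, lower semicontinuous, convex function on $\ell^2$, with a minimizer $\bar x$, for which the iterates of the proximal mapping from some point converge weakly but not in norm [17], [18]. These iterates stay in a closed ball of radius $R$ around $\bar x$, and they make infinitely many $\epsilon$-jumps for some $\epsilon>0$. Restrict the function to the intersection of this ball with the span of $\bar x$ and the first $T$ iterates. This defines a finite-dimensional game with $N=1$, the NWE $\bar x$, and the same first $T$ iterates. Let $T\to\infty$. ■

## VII. APPLICATIONS

### A. Opinion changes in social networks

In the model of [1, §VIII-A], each agent holds opinions on $n$ topics in a compact convex set $\mathcal X^i\subseteq[0,1]^n$, and has a convex stubbornness cost. Suppose that the network is fixed and undirected, with self weights at least $1/2$. Theorem 1 gives

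$$\sum_iq_i\,\mathcal N_\epsilon(x^i)\le\frac{4nC_n}{\epsilon^2}.$$

The same bound holds for every such graph, every population size, and all costs and feasible initial opinions. Bottlenecks in the network can delay opinion changes, but they cannot raise the average number of changes above this bound.

### B. Random costs on an infinite lattice

Place an agent at each site of $\mathbb Z^2$, with weight $1/2$ on itself and $1/8$ on each neighbor. Let the costs and feasible initial opinions form a translation-stationary random field, with $\mathcal X^i\subseteq[0,1]^n$ and the measurability required in Theorem 2. Independence is not needed.

Take $\mathcal V$ to be the space of realizations, and let $P$ translate a realization by one step of the lazy walk. Stationarity makes this kernel reversible, so $K=1$ and $\gamma=1/2$ by the arguments for Proposition 1(i), (ii). By Theorem 2, almost surely every agent's opinion converges and the limits form an equilibrium. The expected number of $\epsilon$-jumps at each site is at most $4nC_n/\epsilon^2$.

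## VIII. CONCLUSION AND OUTLOOK

For averaged stochastic communication with a positive stationary distribution, proximal dynamics satisfy a jump inequality with the optimal exponent. The constant depends on the network only through $K/\gamma$, and it does not depend on the costs.

Two quantitative gaps remain. The upper bound is quadratic in the sector constant, while our lower bound is linear. We have also shown only that some growth in $n$ is necessary, whereas $C_n$ grows faster than exponentially. Time-varying communication, coupling constraints, and $L^p$ versions of (5), which are known for linear symmetric averaging [7], are not addressed here.
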